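\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}

\title{Steady-State Extremes of Energy-Conserving Stochastic Models:\\ Tail Exponents and Efficient Recurrent Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
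\maketitle

\begin{abstract}
We study the steady-state probability of an excursion of size $u\to\infty$, at fixed noise strength, for stochastic differential equations in $\R^d$ with an energy-conserving quadratic nonlinearity. Many truncated fluid and climate models are of this type. We assume dissipation on average, geometric ergodicity and a positive stationary density. The tail is then at most $\exp(-cu^2)$ for every $c<\kappa$ and large $u$, where $\kappa$ solves an ergodic optimization problem for the conservative dynamics. If the model contains transport noise that makes this dynamics controllable, then $\kappa$ is the exact exponent, and it is the same in every direction. For purely additive, possibly degenerate noise, we obtain the full large deviation principle when the conservative flow satisfies Axiom A and strong transversality. We also obtain the tail of the energy when the optimum is attained on a hyperbolic orbit or a suitably nondegenerate equilibrium; for Franzke's climate model its exponent is $1/9$. Whenever $\kappa$ is the exact exponent of the rare event, Recurrent Multilevel Splitting on exactly simulated paths, with the energy as importance function, is logarithmically efficient. Its parameters do not depend on the model.
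\end{abstract}

\section{Introduction}\label{s:intro}

How often a climate model produces an extreme is a question about its stationary distribution $\mu$. For a set $B$ at positive distance from the origin, such as a half-space, one wants to know
\begin{equation}\label{eq:gamma}
\gamma_u:=\mu(uB)
\end{equation}
for large thresholds $u$. The models are nonlinear and irreversible, so $\mu$ has no explicit form, and direct simulation becomes useless as $u$ grows.

\citet{BCM} proposed Recurrent Multilevel Splitting (RMS) for this problem. The path is cut into cycles at its entrances to a \emph{recurrency set}, and an \emph{importance function} guides the splitting within a cycle. Their efficiency theorem assumes that the probability of reaching the next level does not depend on where the current level was entered, and they leave open how to construct a good recurrency set. Their experiments point in two directions. The method loses its advantage when the drift rotates quickly, yet it performs very well on a climate model whose energy-conserving nonlinearity is itself a fast rotation at large amplitudes.

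\medskip

This paper treats the class to which that climate model belongs:
\begin{equation}\label{eq:sde}
\dd X_t=\big(N(X_t)+LX_t+F\big)\dd t+\sigma\,\dd W_t+\sum_{j=1}^{l}S_jX_t\circ\dd\beta^j_t .
\end{equation}
Here $N$ is a homogeneous quadratic map with $x\cdot N(x)=0$. The matrices $S_j$ are skew-symmetric, as in energy-conserving stochastic parametrizations of advection (cf.\ \citealp{Memin}), and we call the last term \emph{transport noise}. The case $l=0$ is that of purely additive noise. The rescaled process $X/u$ has additive noise of size $1/u$, but its nonlinearity is $uN$. Small-noise theory \citep{FW} therefore does not apply as it stands, and neither do the splitting schemes built on it \citep{DD09,DD11}.

We use the fast rotation to find the tail. At radius $r$ the direction of $X$ moves along the conservative flow at speed $r$, while the energy changes on a time scale of order one. Thus the energy only feels \emph{time averages} of damping and noise along that flow. The cheapest way to build up energy is to follow the orbit with the smallest ratio of the two. Our results are as follows; the standing assumptions are in Section~\ref{ss:model}.
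\begin{itemize}
\item[$\circ$] This optimization problem defines an exponent $\kappa$ that bounds the tail of every model (Theorem~\ref{thm:upper}).
\item[$\circ$] If the transport noise makes the direction controllable, then $\mu$ obeys a large deviation principle with rate $\kappa|y|^2$ (Theorem~\ref{thm:transport}). Nothing else is assumed about the conservative flow, which may be chaotic. All coordinates have the same tail exponent, however differently they are damped and forced.
\item[$\circ$] For additive noise we give directional upper and lower bounds (Theorem~\ref{thm:additive}). They match for flows with Axiom A and strong transversality. The exponent then takes finitely many values, each direction inheriting the smallest ratio found upstream of it (Theorem~\ref{thm:axiomA}).
\item[$\circ$] Whenever $\kappa$ gives the exact exponent of $\gamma_u$, RMS is logarithmically efficient with any ball around the origin as recurrency set and the energy as importance function (Theorem~\ref{thm:rms}). The algorithm needs neither $\kappa$ nor the optimal orbit, and no independence between levels is assumed.
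\end{itemize}

Gaussian upper bounds that follow from the energy balance are classical; see \citet{KS} and \citet{BL21}, and \citet{YM} for reduced climate models. Sharp predictions have mostly come from the formal instanton calculus surveyed by \citet{GGS}. We are not aware of an earlier identification of the exponent for the class \eqref{eq:sde}. Several of our tools are borrowed. The optimization of time averages and its dual form are the subject of ergodic optimization \citep{HO,Jenkinson,TGD} and weak KAM theory \citep{CIPP}. Large deviations for averaged systems were developed in other scalings by \citet{Kifer}, and dissipation averaged along the conservative flow was used by \citet{BL24} to construct stationary measures. The link between subsolutions and efficient splitting is due to \citet{DD09}. Finally, degenerate noise may be unable to hold the process near an unstable orbit. We let the initial condition do this instead, using the retraction argument of \citet{Wazewski} and \citet{Conley}.

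\medskip

Section~\ref{s:prelim} states the assumptions and defines $\kappa$. Section~\ref{s:tail} contains the tail asymptotics and Section~\ref{s:alg} the algorithm. Examples follow in Section~\ref{s:examples}, and Section~\ref{s:summary} lists what remains open. The upper bounds, the lower bounds and the efficiency theorem are proved in Appendices~\ref{a:upper}, \ref{a:lower} and~\ref{a:rms}.

\section{Preliminaries}\label{s:prelim}

\subsection{Energy-Conserving Models}\label{ss:model}

In \eqref{eq:sde} we take $d\ge2$, $L\in\R^{d\times d}$, $F\in\R^d$ and a nonzero matrix $\sigma\in\R^{d\times d'}$. We write $Q:=\sigma\sigma^\top$. The Wiener processes $W,\beta^1,\ldots,\beta^l$ are independent, and $\circ$ denotes the Stratonovich integral. Neither $N$ nor the $S_j$ appear in the energy balance
\begin{equation}\label{eq:energy}
\dd|X_t|^2=\big(2X_t\cdot LX_t+2F\cdot X_t+\operatorname{tr}Q\big)\dd t+2X_t\cdot\sigma\,\dd W_t ,
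\end{equation}
so solutions exist for all times. We denote the generator by $\cL$.

The equation $\dot\theta=N(\theta)$ defines a flow $\Phi_s$ on the unit sphere $\Sp$, which we call the \emph{angular flow}. Let $\cM$ be the set of its invariant probability measures. The damping and the noise intensity in direction $\theta$ are
\[
a(\theta):=-\theta\cdot L\theta,\qquad q(\theta):=\theta\cdot Q\theta .
\]
With $\nu(f):=\int f\,\dd\nu$, our assumptions read as follows.
\begin{enumerate}[label=(\Roman*)]
\item $\nu(a)>0$ for every $\nu\in\cM$.
\item The process has a stationary law $\mu$ with a continuous, strictly positive density. For some $C,\lambda>0$ and all $x,t$,
\[
\|\p_x(X_t\in\cdot)-\mu\|_{\rm TV}\le C(1+|x|^2)e^{-\lambda t}.
\]
\end{enumerate}
Assumption (I) holds if $x\cdot Lx<0$ for $x\neq0$, but it also allows undamped or growing modes. Assumption (II) can be checked in the usual way.

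\begin{proposition}\label{prop:II}
Assume {\rm(I)}, and let the parabolic H\"ormander condition hold everywhere. Suppose that the system obtained by replacing the noises in \eqref{eq:sde} by controls is approximately controllable in every positive time, also when the sign of the drift is reversed. Then {\rm(II)} holds. In particular, {\rm(I)} implies {\rm(II)} if $\sigma$ has rank $d$.
\end{proposition}

\subsection{The Exponent $\kappa$}

The transport noise enters through the control system
\begin{equation}\label{eq:control}
\dot\theta_s=N(\theta_s)+\sum_{j=1}^l w^j_sS_j\theta_s,\qquad \theta_s\in\Sp,
\end{equation}
with square-integrable controls $w$. For a smooth function $U$ on $\Sp$ put
\[
V_t(\theta_0):=\sup_w\int_0^t\Big(U(\theta_s)-\tfrac12|w_s|^2\Big)\dd s,\qquad
\Lambda(U):=\inf_{t>0}\frac1t\max_{\Sp}V_t .
\]
By subadditivity the infimum is also the limit as $t\to\infty$. We define
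\begin{equation}\label{eq:kappa}
U_c:=2c\,(cq-a),\qquad \kappa:=\sup\{c>0:\Lambda(U_c)<0\}.
\end{equation}
For $\nu\in\cM$ let $\varrho(\nu):=\nu(a)/\nu(q)\in(0,\infty]$. If $\Gamma$ is an equilibrium or a periodic orbit, $\varrho(\Gamma)$ denotes this ratio for the invariant measure on $\Gamma$.

\begin{proposition}\label{prop:kappa}
Under {\rm(I)} we have $\kappa\in(0,\infty]$. Moreover, $\Lambda(U_c)<0$ for $0<c<\kappa$, and $\Lambda(U_c)>0$ for $c>\kappa$. If $l=0$, then
\begin{equation}\label{eq:ratio}
\kappa=\min_{\nu\in\cM}\varrho(\nu).
\end{equation}
If $l\ge1$ and all $S_j$ are multiplied by $\delta$, then $\kappa$ converges to the right-hand side of \eqref{eq:ratio} as $\delta\downarrow0$.
\end{proposition}

Both propositions are proved in Appendix~\ref{a:upper}.

\section{Tail Asymptotics}\label{s:tail}

We say that $\mu$ has \emph{tail rate} $I$ if, for every Borel set $B$,
\[
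-\inf_{B^\circ}I\le\liminf_{u\to\infty}\frac{\log\mu(uB)}{u^2}\le\limsup_{u\to\infty}\frac{\log\mu(uB)}{u^2}\le-\inf_{\overline B}I .
\]
The first result holds for all models.

\begin{theorem}\label{thm:upper}
Under {\rm(I)--(II)}, $\int e^{c|x|^2}\mu(\dd x)<\infty$ for every $c<\kappa$.
\end{theorem}

\subsection{Models with Transport Noise}

The system \eqref{eq:control} is \emph{controllable} if any point of $\Sp$ can be steered to any other in finite time. This is so if the Lie algebra generated by the fields $S_j\theta$ spans every tangent space of $\Sp$. If $\operatorname{div}N=0$, as in Galerkin truncations of the Euler equations, it suffices that the Lie algebra generated by $N$ and the $S_j\theta$ does so. For both criteria see \citet[Ch.~8]{AS}. Controllability does not depend on the amplitude of the transport noise.

\begin{theorem}[Isotropic Tail]\label{thm:transport}
Assume {\rm(I)--(II)} and let \eqref{eq:control} be controllable. Then $\kappa<\infty$, and $\mu$ has tail rate $I(y)=\kappa|y|^2$. In particular, for every unit vector $e$,
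\[
\lim_{u\to\infty}u^{-2}\log\mu(\{x:e\cdot x\ge u\})=-\kappa .
\]
\end{theorem}

\subsection{Models with Additive Noise}\label{ss:additive}

Now let $l=0$. The direction of $X$ can then no longer be moved freely, and the phase portrait of the angular flow matters.

A \emph{repelling region} is a nonempty set $\cD=\{g\ge0\}\subseteq\Sp$, where $g$ is smooth and $N\cdot\nabla g<0$ on $\{g=0\}$. Here and below, gradients of functions on $\Sp$ are tangential. We put
\[
\kappa_\cD:=\min\{\varrho(\nu):\nu\in\cM,\ \nu(\cD)=1\}.
\]

Equilibria of fluid models are often not hyperbolic, so we also need a weaker notion. Let $e\in\Sp$ with $N(e)=0$ and $q(e)>0$. Write $M:=DN(e)$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. We call $e$ \emph{regular} if
\begin{enumerate}[label=(R\arabic*)]
\item $\Pi(L+2\varrho(e)Q)e$ lies in the range of $M$;
\item for some matrix $K$, the map $\Pi(M+\sigma K)$ on $e^\perp$ has no eigenvalue on the imaginary axis.
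\end{enumerate}
Condition (R2) is automatic if $\sigma$ has rank $d$. Below, $W^{\rm u}$ and $W^{\rm s}$ denote unstable and stable sets of the angular flow.

\begin{theorem}\label{thm:additive}
Assume {\rm(I)--(II)} and $l=0$.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $\cD$ is a repelling region and $c<\kappa_\cD$, then
\[
\int\ind\{x/|x|\in\cD\}\,e^{c|x|^2}\mu(\dd x)<\infty .
\]
\item Let $\Gamma$ be a hyperbolic equilibrium or a hyperbolic periodic orbit of the angular flow, and let $\theta\in\overline{W^{\rm u}(\Gamma)}$. Then, for all $b>0$ and all open sets $O\ni b\theta$,
\begin{equation}\label{eq:lower}
\liminf_{u\to\infty}u^{-2}\log\mu(uO)\ge-\varrho(\Gamma)\,b^2 .
\end{equation}
\item If $e$ is a regular equilibrium, then \eqref{eq:lower} holds with $\Gamma=\{e\}$ and $\theta=e$.
\end{enumerate}
\end{theorem}

Combining parts (b) and (c) with Theorem~\ref{thm:upper} gives the tail of the energy.

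\begin{corollary}\label{cor:energy}
Assume {\rm(I)--(II)} and $l=0$. If $\kappa$ is the infimum of $\varrho$ over hyperbolic periodic orbits and hyperbolic or regular equilibria, then
\[
\lim_{u\to\infty}u^{-2}\log\mu(\{|x|\ge u\})=-\kappa .
\]
\end{corollary}

For structurally stable flows the bounds match in every direction.

\begin{theorem}[Piecewise Isotropic Tail]\label{thm:axiomA}
Assume {\rm(I)--(II)} and $l=0$. Let the angular flow satisfy Axiom A and strong transversality, with basic sets $\Omega_1,\ldots,\Omega_p$. Put
\[
\kappa_i:=\min\{\varrho(\nu):\nu\in\cM,\ \nu(\Omega_i)=1\},\qquad
\kappa(\theta):=\min\big\{\kappa_i:\theta\in\overline{W^{\rm u}(\Omega_i)}\big\}.
\]
Then $\mu$ has tail rate $I(y)=\kappa(y/|y|)\,|y|^2$, with $I(0)=0$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:additive}(a) are proved in Appendix~\ref{a:upper}. The other statements are proved in Appendix~\ref{a:lower}.

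\section{Recurrent Splitting on Energy Levels}\label{s:alg}

We assume that paths of \eqref{eq:sde} can be simulated exactly. The \emph{workload} of an estimator is the expected total length of the paths it simulates.

\subsection{Recurrency Set and Importance Function}

Fix any $R>0$ and let $A:=\{|x|\le R\}$. Following \citet{BCM}, a cycle begins at each integer time $i$ with $X_{i-1}\notin A$ and $X_i\in A$. Let $\tau$ be the first such time $i\ge1$, and put
\[
T(x):=\E_x\int_0^\tau\ind\{X_t\in uB\}\,\dd t .
\]
Apply Kac's formula \citep[Thm.~1]{BCM} to the unit-time skeleton and the function $x\mapsto\E_x\int_0^1\ind\{X_t\in uB\}\dd t$. This gives
\begin{equation}\label{eq:kac}
\gamma_u=\E_\mu\big[\ind\{X_0\notin A,\,X_1\in A\}\,T(X_1)\big].
\end{equation}

We use equally spaced energy levels, monitored continuously, and the fixed-effort form of splitting \citep{Garvels}. With $b:=\operatorname{dist}(0,B)>0$, let
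\[
m:=\lceil\sqrt u\,\rceil,\qquad r_j:=bu\sqrt{j/m},\qquad n:=\lceil\exp(u^{7/4})\rceil,\qquad t_0:=\lceil u^2\rceil+1 .
\]
We take $u$ so large that $r_1>R$. A stored state consists of the position, the time, and the position at the last integer time. The parameters are chosen to keep the proof short and are not tuned.

\begin{algorithm}[RMS on Energy Levels]\label{alg}\
\begin{enumerate}
\item Simulate from $X_0=0$ until time $t_0$. If no cycle begins at $t_0$, return $\hat\gamma_u:=0$. Otherwise let $\mathcal S_0$ consist of the current state.
\item For $j=1,\ldots,m$, draw $n$ states independently and uniformly from $\mathcal S_{j-1}$. Continue each of them independently until it reaches $|x|=r_j$ or its cycle ends. Store those that reach $r_j$ in $\mathcal S_j$, and put $\hat p_j:=|\mathcal S_j|/n$. If $\mathcal S_j$ is empty, return $\hat\gamma_u:=0$.
\item Draw one state uniformly from $\mathcal S_m$ and continue it to the end of its cycle. With $D$ the time it spends in $uB$, return $\hat\gamma_u:=\hat p_1\cdots\hat p_m\,D$.
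\end{enumerate}
\end{algorithm}

\subsection{Efficiency}

\begin{theorem}[Logarithmic Efficiency]\label{thm:rms}
Assume {\rm(I)--(II)}, $\kappa<\infty$, and
\begin{equation}\label{eq:sharp}
\lim_{u\to\infty}u^{-2}\log\gamma_u=-\kappa b^2 .
\end{equation}
Then Algorithm~\ref{alg} has workload $\gamma_u^{-o(1)}$, and for large $u$
\[
\E\hat\gamma_u^2\le\gamma_u^{2-o(1)},\qquad |\E\hat\gamma_u-\gamma_u|\le\gamma_u\,e^{-\lambda u^2/2}.
\]
Hence, for each $\ep>0$, the mean of $\lceil\gamma_u^{-\ep}\rceil$ independent copies has a relative mean square error that tends to zero.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:rms}.
\end{proof}

In the setting of Theorem~\ref{thm:transport}, condition \eqref{eq:sharp} holds for every $B$ with $\operatorname{dist}(0,B^\circ)=b$. One recurrency set and one importance function then serve all such rare sets, including all half-spaces. For additive noise, \eqref{eq:sharp} holds for $B=\{|x|\ge1\}$ under the hypothesis of Corollary~\ref{cor:energy}. It holds for $B=\{e\cdot x\ge1\}$ if $e\in\overline{W^{\rm u}(\Gamma)}$ for a hyperbolic orbit $\Gamma$ with $\varrho(\Gamma)=\kappa$.

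\section{Examples}\label{s:examples}

All models in this section have $l=0$.

\subsection{Two Solvable Models}\label{ss:solvable}

Consider the rotating Ornstein--Uhlenbeck process with $N=0$, $F=0$ and
\[
L=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
Formula \eqref{eq:ratio} gives $\kappa=1$. The stationary covariance is nondegenerate with trace $1/2$. Its largest eigenvalue is therefore below $1/2$, and the exponent of $\mu(\{|x|\ge u\})$ exceeds $1$. So the extra hypothesis in Corollary~\ref{cor:energy} cannot simply be dropped.

Next let $N(x)=|x|^2e-(e\cdot x)x$ with $e\in\Sp$ and $a(e)>0$, and let $\sigma$ have rank $d$. The angular flow has a source $-e$, a sink $e$, and no other recurrence. Theorem~\ref{thm:axiomA} gives $I(y)=|y|^2a(e)/q(e)$. The damping and the noise in all other directions have no effect on the tail rate. Theorem~\ref{thm:axiomA} also covers all nearby nonlinearities, since its hypothesis on the flow is an open condition.

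\subsection{Lorenz-96 and Galerkin Navier--Stokes}

Suppose that $N$ vanishes on the coordinate axes. This holds for the Lorenz-96 model, and for Galerkin truncations of the Navier--Stokes equations in the real Fourier basis. Let $L=-\operatorname{diag}(a_i)$ and $\sigma=\operatorname{diag}(\sigma_i)$, with all $a_i,\sigma_i>0$, and let $F$ be arbitrary. Then $\kappa=\min_ia_i/\sigma_i^2$, and the minimum is attained at a coordinate vector. This equilibrium is regular, because the vector in (R1) is zero and $\sigma$ has full rank. Corollary~\ref{cor:energy} and Theorem~\ref{thm:rms} thus apply to exceedances of the energy, in every dimension.

\subsection{Franzke's Climate Model}

We take the model of \citet{Franzke} with the parameters of \citet[Sec.~5.3]{BCM}. In the variables $(x_1,x_2,y_1,y_2)$ we have $Q=\operatorname{diag}(0,0,45,5)$ and
\[
N=\begin{pmatrix}
-x_2(x_1-x_2)+4x_2y_1+0.5\,x_1y_1\\
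x_1(x_1-x_2)+4x_1y_1-0.7\,x_2y_2\\
-8x_1x_2-0.5\,x_1^2\\
0.7\,x_2^2
\end{pmatrix}.
\]
Every component of $N$ has mean zero under any $\nu\in\cM$. The fourth component forces $x_2=0$ almost everywhere, and then the third forces $x_1=0$. So $\cM$ consists of the probability measures on the circle of equilibria $x_1=x_2=0$. There $a=5$ and $q=45y_1^2+5y_2^2$. Hence (I) holds, and $\kappa=1/9$ is attained at $e=(0,0,1,0)$.

The matrix $DN(e)$ vanishes except for the block $\left(\begin{smallmatrix}0.5&4\\4&0\end{smallmatrix}\right)$ on the $(x_1,x_2)$-plane, which has real eigenvalues of opposite signs. The vector in (R1) is $(-0.2,0,0,0)$, which lies in that plane. For (R2), choose $K$ with $\sigma K=\operatorname{diag}(0,0,0,-1)$. Thus $e$ is regular.

It remains to check (II). The drift of $(x_1,x_2)$ has the form $f+y_1g_1+y_2g_2$, where $f$ depends only on $(x_1,x_2)$ and
\begin{gather*}
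g_1=(h_1,\,4x_1),\qquad g_2=(0,\,h_2),\\
h_1=-0.2+0.5x_1+4x_2,\qquad h_2=0.2-0.7x_2 .
\end{gather*}
If $h_2\neq0$, then $g_2$ and $g_3:=[g_1,g_2]=(-4h_2,\,-2.8x_1)$ span $\R^2$. If $h_2=0$, then $[g_1,g_3]=(22.4x_1,\,-2.8h_1)$. Its determinant with $g_1$ has absolute value $2.8h_1^2+89.6x_1^2$, which is positive on that line. This gives the H\"ormander condition. The controls can make $(y_1,y_2)$ follow any smooth path, and short, large pulses approximate the flows of $\pm g_1$ and $\pm g_2$. Chow's theorem then gives approximate controllability, for either sign of the drift. So Proposition~\ref{prop:II} applies.

\medskip
\noindent\textit{Conclusions.} For this model
\[
\lim_{u\to\infty}u^{-2}\log\mu\big(\{x_1^2+x_2^2+y_1^2+y_2^2\ge u^2\}\big)=-\tfrac19 ,
\]
and Algorithm~\ref{alg} estimates this probability with logarithmic efficiency. For the event $\{x_1\ge u\}$ we obtain only the upper bound $\exp(-(\frac19-o(1))u^2)$.

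\section{Summary}\label{s:summary}

We have expressed the steady-state tail of energy-conserving quadratic models through an optimization problem for their conservative dynamics. Under (I)--(II), the tail rate is determined completely for controllable transport noise, and for additive noise when the angular flow satisfies Axiom A and strong transversality. In the first case, and more generally under \eqref{eq:sharp}, a ball and the energy are a logarithmically efficient choice of recurrency set and importance function.

Several questions remain open. For additive noise and a general angular flow we do not know whether $u^{-2}\log\gamma_u$ converges. In particular, we have not found the exponent of $\{x_1\ge u\}$ in Franzke's model. Theorem~\ref{thm:rms} does not cover rare sets whose exponent exceeds $\kappa b^2$, and it does not account for time discretization. Finally, the results are asymptotic and do not say how large $u$ must be for them to be accurate.

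\appendix

\section{Upper Bounds}\label{a:upper}

In the appendices, constants $C$ may change from line to line. They may depend on the model and on auxiliary choices, but never on $u$, on the current position or on the noise.

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
Let $V^0_t$ and $\Lambda^0$ be defined with $w=0$. The Krylov--Bogolyubov argument gives $\Lambda^0(U)=\max_{\nu\in\cM}\nu(U)$, and the maximum is attained at an ergodic measure; see \citet{Jenkinson}. This proves \eqref{eq:ratio}.

By Gronwall's inequality, a controlled path stays within $C_t\max_j\|S_j\|\,\|w\|_{L^2}$ of the uncontrolled one on $[0,t]$. Maximizing over $\|w\|_{L^2}$, we obtain
\begin{equation}\label{eq:compare}
V_t^0\le V_t\le V_t^0+C_t\operatorname{Lip}(U)^2\max_j\|S_j\|^2 .
\end{equation}
The first inequality gives $\kappa\le\min\varrho$. If $0<c<\min\varrho$, then $\max V_t^0<0$ for $U=U_c$ and some $t$. By the second inequality, $\max V_t<0$ once the $S_j$ are small enough. This proves the claim on $\delta\downarrow0$.

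By (I) there is a $t$ with $\int_0^ta(\Phi_s\theta)\dd s\ge1$ for all $\theta$. For $U=U_c$ and $0<c\le1$, \eqref{eq:compare} then gives $V_t\le-2c+Cc^2$. So $c\mapsto\Lambda(U_c)$ is negative for small $c>0$. It is also finite and convex, and it vanishes at $0$. The remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:sub}
If $U$ is smooth and $\Lambda(U)<0$, then there is a smooth function $\phi$ on $\Sp$ with
\begin{equation}\label{eq:sub}
N\cdot\nabla\phi+\tfrac12\sum_j(S_j\theta\cdot\nabla\phi)^2+U<0\quad\text{on }\Sp .
\end{equation}
\end{lemma}

\begin{proof}
As the $S_j$ are skew-symmetric, two solutions of \eqref{eq:control} with the same control separate at most at a fixed exponential rate. So $V_t$ is Lipschitz in $\theta$, uniformly for bounded $t$. Also $|V_{t+h}-V_t|\le h\|U\|_\infty$. Choose $t_1$ with $\max V_{t_1}<0$, and put $\phi_0:=t_1^{-1}\int_0^{t_1}V_t\,\dd t$.

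For a constant control $w$,
\[
V_{t+h}(\theta_0)\ge\int_0^h\big(U(\theta_s)-\tfrac12|w|^2\big)\dd s+V_t(\theta_h).
\]
Average over $t\in[0,t_1]$, subtract $\phi_0(\theta_0)$, divide by $h$ and let $h\downarrow0$. Wherever $\phi_0$ is differentiable, this gives
\[
V_{t_1}/t_1\ge U-\tfrac12|w|^2+\Big(N+\sum_jw^jS_j\theta\Big)\cdot\nabla\phi_0 .
\]
Maximizing over $w$ shows that $\phi_0$ satisfies \eqref{eq:sub} almost everywhere, with a uniform margin.

Let $\phi(\theta)$ be the average of $\phi_0(\mathsf R\theta)$ over rotations $\mathsf R$, with a smooth probability density concentrated near the identity. Then $\phi$ is smooth. The left-hand side of \eqref{eq:sub} is convex in the gradient, and uniformly continuous as long as the gradient is bounded. By Jensen's inequality, $\phi$ satisfies \eqref{eq:sub} if the density is sufficiently concentrated.
\end{proof}

\begin{lemma}\label{lem:lyap}
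Let $k>0$ be a smooth function on $\Sp$ with $\Lambda\big(2k(kq-a)\big)<0$. Suppose that $k$ is constant, or that $l=0$ and $N\cdot\nabla k\le-\xi|\nabla k|$ for some $\xi>0$. Then there are $\ep_0>0$ and a smooth function $G$ on $\R^d$ such that, for $x=r\theta$ with $\theta\in\Sp$,
\[
|G(x)-k(\theta)r^2|\le C(1+r),\qquad \cL G\le e^{-G}\cL e^G\le C-\ep_0r^2 .
\]
In particular $\cL e^G\le C-e^G$. Under {\rm(II)} we have $\mu(e^G)<\infty$.
\end{lemma}

\begin{proof}
Take $\phi$ from Lemma~\ref{lem:sub} for $U=2k(kq-a)$. Let $G$ be smooth, with $G(r\theta)=r^2k(\theta)+r\phi(\theta)$ for $r\ge1$. We have
\[
e^{-G}\cL e^G=\cL G+\tfrac12|\sigma^\top\nabla G|^2+\tfrac12\sum_j(S_jx\cdot\nabla G)^2
\]
and $\nabla G=r(2k\theta+\nabla k)+\phi\theta+\nabla\phi$. As $r\to\infty$,
\begin{align*}
N(x)\cdot\nabla G&=r^3N(\theta)\cdot\nabla k+r^2N(\theta)\cdot\nabla\phi,\\
Lx\cdot\nabla G+\tfrac12|\sigma^\top\nabla G|^2&=r^2\big(U+O(|\nabla k|)\big)+O(r).
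\end{align*}
If $l\ge1$, then $k$ is constant, so $S_jx\cdot\nabla G=rS_j\theta\cdot\nabla\phi$. All other terms of $\cL G$ are $O(r)$. For large $r$ the term $r^3N\cdot\nabla k$ absorbs $O(r^2|\nabla k|)$, and \eqref{eq:sub} gives the stated inequalities.

From $\cL e^G\le C-e^G$ we get $\sup_t\E_xe^{G(X_t)}<\infty$. Truncating $e^G$ and letting $t\to\infty$ in (II) yields $\mu(e^G)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:additive}{\rm(a)}]
For Theorem~\ref{thm:upper}, apply Lemma~\ref{lem:lyap} with a positive constant $k\in(c,\kappa)$.

For Theorem~\ref{thm:additive}(a), choose a positive $c_1\in(c,\kappa_\cD)$ and $0<c_0<\min(c_1,\kappa)$. Choose $\ep>0$ such that $N\cdot\nabla g<0$ on the strip $\{-\ep\le g\le0\}$. Let $k:=\chi(g)$, where $\chi$ is smooth and nondecreasing, equals $c_0$ on $(-\infty,-\ep]$, and equals $c_1$ on $[0,\infty)$. By compactness of the strip, $N\cdot\nabla k\le-\xi|\nabla k|$ for some $\xi>0$.

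Orbits cross the strip only downwards. So an ergodic measure $\nu$ is carried either by $\cD$, where $k=c_1<\varrho(\nu)$, or by $\{g<-\ep\}$, where $k=c_0<\varrho(\nu)$. In both cases $\nu\big(2k(kq-a)\big)<0$. Hence $\Lambda\big(2k(kq-a)\big)<0$, and Lemma~\ref{lem:lyap} applies.
\end{proof}

Take a constant $k\in(0,\kappa)$ in Lemma~\ref{lem:lyap} and add a large constant to $G$. Using only (I), this gives a function $\Psi$ with
\begin{equation}\label{eq:Psi}
C^{-1}(1+|x|^2)\le\Psi(x)\le C(1+|x|^2),\qquad \cL\Psi\le C-C^{-1}\Psi .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:II}]
H\"ormander's condition gives a jointly smooth transition density \citep{IK}. By the support theorem \citep{SV}, every nonempty open set has positive probability from every point at every positive time. Together with \eqref{eq:Psi}, these are the hypotheses of Harris' theorem in the form of \citet[Thm.~2.5]{MSH}. That theorem yields $\mu$ and the geometric bound.

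The density $f$ of $\mu$ is smooth and solves $\cL^*f=0$. Let $\check X$ solve \eqref{eq:sde} with the drift reversed. The noise fields are divergence-free, so
\[
f(\check X_t)\exp\Big(-\int_0^t\big(\operatorname{div}N(\check X_s)+\operatorname{tr}L\big)\dd s\Big)
\]
is a nonnegative local martingale. If $f(x)=0$ and $\check X_0=x$, then $f(\check X_1)=0$ almost surely. The support theorem would then give $f\equiv0$, which is impossible.
\end{proof}

\section{Lower Bounds}\label{a:lower}

\subsection{The Fast Time Scale}

\begin{lemma}\label{lem:fast}
For all $C_0,\eta>0$ there is an $R_0$ with the following property. Let $r\ge R_0$, $\theta_0\in\Sp$ and $s_1\le C_0$. Let $w,v$ be deterministic controls with $J:=\frac12\int_0^{s_1}(|w_s|^2+|v_s|^2)\dd s\le C_0$. Let $\theta_s$ solve \eqref{eq:control}, and put $\Delta:=\int_0^{s_1}(\theta_s\cdot\sigma v_s-a(\theta_s))\dd s$. Then
\[
\p_{r\theta_0}\Big(\sup_{s\le s_1}\big|r^{-1}X_{s/r}-\theta_s\big|\le\eta,\ \ \big||X_{s_1/r}|^2-r^2-2r\Delta\big|\le\eta r\Big)\ge e^{-r(J+\eta)} .
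\]
\end{lemma}

\begin{proof}
Put $Y_s:=X_{s/r}/r$. By Girsanov's theorem, give the rescaled Wiener processes $\sqrt r\,W_{s/r}$ and $\sqrt r\,\beta_{s/r}$ the drifts $\sqrt r\,v$ and $\sqrt r\,w$. Under the new measure $\widetilde\p$,
\begin{align*}
\dd Y={}&\Big(N(Y)+\sum_jw^jS_jY+r^{-1}(LY+\sigma v)+r^{-2}F\Big)\dd s\\
&+r^{-3/2}\sigma\,\dd\widetilde W+r^{-1/2}\sum_jS_jY\circ\dd\widetilde\beta^j .
\end{align*}
Stop $Y$ when $|Y|=2$. The inequalities of Doob and Gronwall give $\sup_s|Y_s-\theta_s|\to0$ in $\widetilde\p$-probability as $r\to\infty$, uniformly in the data. By \eqref{eq:energy},
\[
\tfrac r2\,\dd|Y|^2=\big(Y\cdot LY+Y\cdot\sigma v+O(1/r)\big)\dd s+r^{-1/2}\,Y\cdot\sigma\,\dd\widetilde W .
\]
So $\frac r2(|Y_{s_1}|^2-1)-\Delta\to0$ in the same sense. Finally, $\log(\dd\p/\dd\widetilde\p)+rJ$ is centered normal under $\widetilde\p$, with variance $2rJ$. It exceeds $-\eta r/2$ with probability tending to one. The lemma follows.
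\end{proof}

For $\theta\in\Sp$ let $\iota(\theta)$ be the infimum of all $c$ with the following property. For every neighborhood $O\subseteq\R^d$ of $\theta$ there is a $C$ such that, for all large $u$,
\[
\p_\mu(X\text{ visits }uO\text{ by time }C\log u)\ge e^{-cu^2}.
\]
It is immediate that $\iota$ is lower semicontinuous.

\begin{lemma}\label{lem:iota}
If $b>0$ and $O\ni b\theta$ is open, then $\liminf u^{-2}\log\mu(uO)\ge-\iota(\theta)b^2$.
\end{lemma}

\begin{proof}
Replacing $u$ by $bu$, we may assume $b=1$. Take a small closed ball $O'$ around $\theta$ and a small $s_1>0$, and apply Lemma~\ref{lem:fast} with $w=v=0$. From any point of $uO'$, the process stays in $uO$ for a time $s_1/(2u)$ with probability at least $e^{-2u}$. By stationarity and the strong Markov property,
\[
(C\log u+1)\,\mu(uO)\ge\frac{s_1}{2u}\,e^{-2u}\,\p_\mu(X\text{ visits }uO'\text{ by time }C\log u).\qedhere
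\]
\end{proof}

\subsection{Transport Noise}

\begin{proof}[Proof of Theorem~\ref{thm:transport}]
The upper bound follows from Theorem~\ref{thm:upper}. Since $\mu(uO)\to1$ for open sets $O\ni0$, it remains to show that $\kappa<\infty$ and $\iota\le\kappa$ on $\Sp$.

\emph{Step 1: uniform controllability.} Fix $\theta^*\in\Sp$, and consider controls with duration at most $i$ and $\|w\|_{L^2}^2\le i$. Let $E_i^+$ be the set of points that they reach from $\theta^*$, and $E_i^-$ the set of points that they steer to $\theta^*$. These sets are compact, by weak compactness in $L^2$ and the Arzel\`a--Ascoli theorem. Each of the two families covers $\Sp$, so by Baire's theorem $E_i^+$ and $E_i^-$ have interior points for some $i$.

Every point can be steered into the interior of $E_i^-$, and the same control works for all nearby points. By compactness, finitely many controls suffice. The same argument applies backwards in time to $E_i^+$. Thus any two points of $\Sp$ are joined by a control whose duration and $L^2$-norm are uniformly bounded.

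Repeating a closed controlled path through a point with $q>0$ shows that $\Lambda(U_c)>0$ for large $c$. Hence $\kappa<\infty$.

\emph{Step 2: one step outwards.} Fix $c>\kappa$, so that $\Lambda(U_c)>0$. Then there are controlled paths along which $\int(U_c-\frac12|w|^2)\dd s$ is as large as we wish. We prefix one of them with a control from Step~1. In this way every $\theta_0\in\Sp$ has a control, of uniformly bounded duration $s_1$ and norm, with
\[
\int_0^{s_1}\big(U_c(\theta_s)-\tfrac12|w_s|^2\big)\dd s\ge2 .
\]
Apply Lemma~\ref{lem:fast} with $v_s:=2c\,\sigma^\top\theta_s$ and $\eta:=1/(1+c)$. The last integral equals $2c\Delta-J$. So, for $r\ge R_0$, with probability at least $e^{-r(J+\eta)}$ the radius $r'$ at time $s_1/r$ satisfies
\begin{equation}\label{eq:step}
r(J+\eta+1)\le c\,(r'^2-r^2)\le Cr .
\end{equation}
In particular $C_1^{-1}\le r'-r\le C_1$ for a constant $C_1$.

\emph{Step 3: iteration.} Let $O$ be a neighborhood of $\theta\in\Sp$. We claim that, for a constant $C_2$, all large $u$ and all $R_0\le|x|\le u+C_1$,
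\[
\p_x\Big(X\text{ visits }uO\text{ by time }C_2\log\frac{2u}{|x|}\Big)\ge\exp\big(c|x|^2-c(u+C_1)^2-C_2u\big).
\]
For $|x|\ge u$ this follows from Step~1 and Lemma~\ref{lem:fast}. For $r=|x|<u$, suppose that the claim holds at all admissible radii $r'\ge r+C_1^{-1}$. By \eqref{eq:step}, $e^{-r(J+\eta)}e^{cr'^2}\ge e^{cr^2}$. Also $s_1/r\le C_2\log(r'/r)$ if $C_2$ is large. The Markov property at time $s_1/r$ then gives the claim at $x$, and downward induction proves it everywhere.

Since $\mu(\{R_0\le|x|\le R_0+1\})>0$, we obtain $\iota(\theta)\le c$. Now let $c\downarrow\kappa$.
\end{proof}

\subsection{Additive Noise}

From now on $l=0$. The next lemma shows that it is enough to find \emph{one} good initial point for each small noise path. The reason is that errors grow by at most $\exp(Cu\log u)$, which is negligible on the scale $u^2$.

\begin{lemma}\label{lem:one}
Let $v:\R^d\to\R^{d'}$ be a polynomial of degree at most two. Let $O$ be open and $O'\subset O$ compact. Suppose there are a compact set $E$ and constants $\eta,C_0,J>0$ with the following property. For all large $u$ and every continuous path $\omega$ with $\omega_0=0$ and $|\omega_t|\le\eta$ on $[0,C_0\log u]$, the equation
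\begin{equation}\label{eq:ode}
\dot Z=N(Z+\sigma\omega)+L(Z+\sigma\omega)+F+\sigma v(Z)
\end{equation}
has a solution on some interval $[0,t_1]$, with $t_1\le C_0\log u$, such that
\[
Z_0\in E,\qquad \max_{t\le t_1}|Z_t|\le C_0u,\qquad Z_{t_1}\in uO',\qquad \tfrac12\int_0^{t_1}|v(Z_t)|^2\dd t\le Ju^2 .
\]
Then $\liminf u^{-2}\log\p_\mu(X\text{ visits }uO\text{ by time }C_0\log u)\ge-J$.
\end{lemma}

\begin{proof}
Under a measure $\widetilde\p$, let $\omega$ be a Wiener process and let $Z_0\sim\mu$ be independent of it. Solve \eqref{eq:ode} on $[0,C_0\log u]$, but set $v$ to zero once $\frac12\int|v|^2\dd t$ reaches $J_u:=Ju^2+1$. Put $X:=Z+\sigma\omega$, and let $\mathcal E$ be the event that $X$ visits $uO$.

The event $\{\max_{t\le C_0\log u}|\omega_t|\le\eta\}$ has probability at least $u^{-C}$. Fix such a path and its good solution. On the ball of radius $C_0u+1$, the right-hand side of \eqref{eq:ode} is $Cu$-Lipschitz in $Z$. Hence all solutions that start within $\exp(-Cu\log u)$ of the good one stay within $u^{-4}$ of it until time $t_1$. Their control cost stays below $J_u$, and they satisfy $X_{t_1}\in uO$. The density of $\mu$ is bounded below near $E$. So Fubini's theorem gives
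\[
\widetilde\p(\mathcal E)\ge\exp(-Cu\log u).
\]

By Girsanov's theorem, $W:=\omega+\int v\,\dd t$ is a Wiener process under a measure $\p$ with $\dd\widetilde\p/\dd\p=\exp(\int v\cdot\dd W-\frac12\int|v|^2\dd t)$. Under $\p$, the process $X$ solves \eqref{eq:sde} with $X_0\sim\mu$. For $p>1$ the $p$-th moment of this density is at most $\exp(p(p-1)J_u)$. H\"older's inequality therefore gives
\[
\p(\mathcal E)\ge\widetilde\p(\mathcal E)^{p/(p-1)}e^{-pJ_u}.
\]
Let $u\to\infty$ and then $p\downarrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}{\rm(b)}]
Let $\bar a>0$ and $\bar q$ be the averages of $a$ and $q$ over $\Gamma$. We may assume $\bar q>0$. Put $c:=\bar a/\bar q$. By Lemma~\ref{lem:iota} and lower semicontinuity, it suffices to show that $\iota(\theta^*)\le c$ for $\theta^*\in W^{\rm u}(\Gamma)$.

We apply Lemma~\ref{lem:one} with $v(Z):=2c\,\sigma^\top Z$ and a small $\eta=\ep$. Implied constants in $O(\cdot)$ do not depend on $\ep$. Write $Z=r\theta$, and let a prime denote the derivative in the fast time $\dd s=r\,\dd t$. Then \eqref{eq:ode} gives
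\begin{equation}\label{eq:polar}
\theta'=N(\theta)+O(1/r),\qquad r'=2cq(\theta)-a(\theta)+O(\ep+1/r).
\end{equation}

\emph{Step 1: coordinates.} Suppose first that $\Gamma$ is periodic. Floquet theory and the unstable manifold theorem provide smooth coordinates $(\varphi,z^+,z^-)$, periodic in $\varphi\in\R$, on the universal cover of a neighborhood of $\Gamma$. In them $\Gamma=\{z=0\}$, the local unstable manifold is $\{z^-=0\}$, and the angular flow reads
\[
\varphi'=1+O(|z|),\qquad (z^+)'=M^+z^++O(|z|^2),\qquad (z^-)'=M^-z^-+O(|z||z^-|).
\]
Here $\pm z^\pm\cdot M^\pm z^\pm\ge\xi|z^\pm|^2$ for some $\xi>0$. For an equilibrium the same holds with $\varphi:=s$. Write $\Gamma(\varphi)$ for the point $(\varphi,0,0)$. Along \eqref{eq:polar}, these equations acquire errors $O(1/r)$.

\emph{Step 2: motion inside a block.} Start at $r=R_0:=\ep^{-2}$, with $\varphi=0$, $z^-=0$ and $|z^+|\le\ep$. As long as $|z^\pm|\le\ep$ and $r\ge R_0/2$,
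\[
\frac{\dd r}{\dd\varphi}=(2cq-a)(\Gamma(\varphi))+O(\ep).
\]
The first term has average $\bar a$. Therefore
\begin{equation}\label{eq:radius}
r=R_0+\bar a\varphi+O(1+\ep\varphi).
\end{equation}
For small $\ep$, $r$ thus stays above $R_0/2$. Moreover, $|z^-|$ is strictly decreasing when it equals $\ep$, and $|z^+|$ is strictly increasing when it equals $\ep$. So the solution can leave the block only through $|z^+|=\ep$, and it does so transversally.

\emph{Step 3: choice of the initial point.} Choose $s_0$ such that $\Phi_{-s_0}\theta^*$ has coordinates $(\varphi_*,z_*,0)$ with $|z_*|<\ep$. Choose $\varphi_1=u/\bar a+O(1)$, congruent to $\varphi_*$ modulo the period of the coordinates. (For an equilibrium take $\varphi_1=u/\bar a$.) Stop the solution as soon as $|z^+|=\ep$ or $\varphi=\varphi_1$. By \eqref{eq:radius}, this happens at a time $t=\int\dd s/r=O(\log u)$.

By transversality, the final value of $z^+$ depends continuously on its initial value. This defines a continuous map of the ball $\{|z^+|\le\ep\}$ into itself that is the identity on the boundary. Such a map is onto, since the ball does not retract to its boundary. Hence some solution ends with $z^+=z_*$, and therefore with $\varphi=\varphi_1$. If there are no unstable directions, the same conclusion is immediate.

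\emph{Step 4: endpoint and cost.} Along this solution $|z^-|'\le-\frac\xi2|z^-|+O(1/r)$. By \eqref{eq:radius}, the final value of $z^-$ tends to zero as $u\to\infty$, uniformly in $\omega$. Now follow the solution for a further fast time $s_0$. By \eqref{eq:polar}, its direction tends to $\theta^*$, and its radius changes by $O(s_0)$. For large $u$ the endpoint is thus within $O(\ep)u$ of $u\theta^*$. By \eqref{eq:radius}, the control cost is
\[
\tfrac12\int|v|^2\dd t=\int2c^2q(\theta)\,r\,\dd s=c^2\bar q\,\bar a\,\varphi_1^2+O(\ep)u^2=\big(c+O(\ep)\big)u^2
\]
for large $u$. As $\ep$ is arbitrary, Lemma~\ref{lem:one} gives $\iota(\theta^*)\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}{\rm(c)}]
Put $c:=\varrho(e)$. The component of $(L+2cQ)e$ along $e$ is $a(e)e$. By (R1) there is therefore a vector $x_0$ with
\[
Mx_0+(L+2cQ)e=a(e)\,e .
\]
Write $Z=x_0+re+z$ with $z\perp e$. With $K$ from (R2), take $v(Z):=r\,(2c\,\sigma^\top e+Kz)$ and $\eta:=\ep^2$. Since $N(re+y)=rMy+N(y)$, equation \eqref{eq:ode} becomes, for bounded $z$ and $r\ge\ep^{-2}$,
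\[
\dot z=r\big(\Pi(M+\sigma K)z+O(\ep^2)\big),\qquad \dot r=r\big(a(e)+O(|z|+\ep^2)\big).
\]

Split $z=(z^+,z^-)$ along the unstable and stable subspaces of $\Pi(M+\sigma K)$, with adapted Euclidean norms. Start at $r=\ep^{-2}$ with $z^-=0$ and $|z^+|\le\ep$. In the block $|z^\pm|\le\ep$, the coordinate $r$ grows at exponential rate $a(e)+O(\ep)$. Solutions can leave the block only through $|z^+|=\ep$, and they do so transversally. Stop at the exit or at $r=u$. As in Step~3 above, some solution ends with $z^+=0$, and hence with $r=u$.

This solution reaches $ue+O(1)$ in time $O(\log u)$. Its cost is at most
\[
\big(2c^2q(e)+O(\ep)\big)\int r^2\dd t\le\frac{2c^2q(e)+O(\ep)}{2a(e)}\,u^2=\big(c+O(\ep)\big)u^2 .
\]
Lemma~\ref{lem:one} gives $\iota(e)\le c$, and Lemma~\ref{lem:iota} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axiomA}]
We use the following standard properties of flows with Axiom A and strong transversality; see \citet{Smale}, \citet{Sigmund}, \citet{Conley} and \citet{FH}.
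\begin{enumerate}[label=(\roman*)]
\item The sets $W^{\rm u}(\Omega_i)$ partition $\Sp$, and every invariant measure is carried by the union of the $\Omega_i$.
\item Unless $\Omega_i$ is a hyperbolic equilibrium, the measures on its periodic orbits are weakly dense among its invariant measures. Each such orbit $\Gamma$ is hyperbolic, and $W^{\rm u}(\Gamma)$ is dense in $W^{\rm u}(\Omega_i)$.
\item Write $i\succeq j$ if $W^{\rm u}(\Omega_i)$ meets $W^{\rm s}(\Omega_j)$. This is a partial order, and $i\succeq j$ implies $W^{\rm u}(\Omega_j)\subseteq\overline{W^{\rm u}(\Omega_i)}$.
\item For each $j$ there is a repelling region that contains the $\Omega_i$ with $i\succeq j$ in its interior and is disjoint from the other basic sets.
\end{enumerate}
The lower bound follows from (ii) and Theorem~\ref{thm:additive}(b).

For the upper bound, let $\theta\in W^{\rm u}(\Omega_j)$ and take $\cD$ from (iv). For large $s$, the repelling region $\Phi_s(\cD)$ contains $\theta$ in its interior, and it carries the same invariant measures as $\cD$. By (i) and (iii), $\kappa_{\Phi_s(\cD)}=\min_{i\succeq j}\kappa_i\ge\kappa(\theta)$. Let $b>0$ and $c<I(b\theta)$. Theorem~\ref{thm:additive}(a) then gives a ball $O$ around $b\theta$ with $\limsup u^{-2}\log\mu(uO)\le-c$. A finite covering yields the upper bound for compact sets. Theorem~\ref{thm:upper} provides exponential tightness, which extends it to closed sets.
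\end{proof}

\section{Logarithmic Efficiency of Algorithm~\ref{alg}}\label{a:rms}

\begin{lemma}\label{lem:cycle}
Let $\zeta$ be the remaining duration of a cycle, from any stored state with position $x$. Then $\E\zeta+\E\zeta^2\le C(1+|x|^2)$.
\end{lemma}

\begin{proof}
Put $f_i:=\ind\{X_{i-1}\notin A,\,X_i\in A\}$ and $\alpha:=\E_\mu f_1$. As $0<\mu(A)<1$ and the skeleton is ergodic, $\alpha>0$. By (II), $h(x):=\sum_{i\ge1}(\E_xf_i-\alpha)$ satisfies $|h|\le C\Psi$, with $\Psi$ from \eqref{eq:Psi}. The process $\sum_{i\le t}(f_i-\alpha)+h(X_t)$ is a martingale in integer time. By optional stopping,
\[
\alpha\,\E_x(\tau\wedge t)\le1+\sup_A|h|+\E_x|h(X_t)|+|h(x)|\le C\Psi(x),
\]
where we used $\sup_t\E_x\Psi(X_t)\le C\Psi(x)$. Hence $\E_x\tau\le C\Psi(x)$. Waiting first for the next integer time gives $\E\zeta\le C\Psi(x)$.

Dynkin's formula and \eqref{eq:Psi} now yield $\E\int_0^\zeta\Psi(X_t)\dd t\le C\Psi(x)$. By the Markov property,
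\[
\E\zeta^2=2\,\E\int_0^\zeta(\zeta-t)\,\dd t\le C\,\E\int_0^\zeta\Psi(X_t)\,\dd t\le C\Psi(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rms}]
By Lemma~\ref{lem:cycle}, the workload is at most $t_0+C(mn+1)u^2=e^{o(u^2)}$. By \eqref{eq:sharp} this is $\gamma_u^{-o(1)}$.

Fix $c\in(0,\kappa)$, and take $G$ from Lemma~\ref{lem:lyap} with $k\equiv c$. Consider a state in $\mathcal S_{j-1}$ with position $x$, and stop its continuation at level $r_j$ or at the end of the cycle. Since $\cL e^G\le C$, the stopped value of $e^G$ has mean at most $e^{G(x)}+C\,\E\zeta$. Also $|G(y)-c|y|^2|\le Cu$ for $|y|\le bu$. So the probability of reaching level $r_j$ is at most
\[
\bar p:=\exp\big(-cb^2u^2/m+Cu\big).
\]
For large $u$ we have $n\bar p\ge1$. Given the past, $n\hat p_j$ is binomial, so
\[
\E(\hat p_j^2\mid\text{past})\le\bar p^2+\bar p/n\le2\bar p^2 .
\]
By Lemma~\ref{lem:cycle}, $\E(D^2\mid\text{past})\le Cu^2$. For every cycle origin $x\in A$ we conclude that
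\begin{equation}\label{eq:second}
\E(\hat\gamma_u^2\mid\text{origin }x)\le Cu^2\,2^m\bar p^{2m}\le\exp\big(-2cb^2u^2+Cu^{3/2}\big).
\end{equation}
As $c<\kappa$ is arbitrary, \eqref{eq:sharp} gives $\E\hat\gamma_u^2\le\gamma_u^{2-o(1)}$.

To find the mean, let $\overline T_j$ be the average, over the states in $\mathcal S_j$, of the expected time spent in $uB$ during the rest of the cycle. Put $\overline T_j:=0$ if $\mathcal S_j$ is empty. No time is spent in $uB$ before level $r_m$ is reached. By the strong Markov property, $\hat p_1\cdots\hat p_j\overline T_j$ is therefore a martingale in $j$. Hence $\E(\hat\gamma_u\mid\text{origin }x)=T(x)$, and so
\[
\E\hat\gamma_u=\E_0\big[\ind\{X_{t_0-1}\notin A,\,X_{t_0}\in A\}\,T(X_{t_0})\big].
\]
Compare this with \eqref{eq:kac}, using (II) at time $t_0-1$ and then \eqref{eq:second}:
\[
|\E\hat\gamma_u-\gamma_u|\le Ce^{-\lambda u^2}\sup_AT\le\exp\big(-\lambda u^2-cb^2u^2+Cu^{3/2}\big).
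\]
Choosing $c$ with $(\kappa-c)b^2<\lambda/2$ proves the bound on the bias. The relative mean square error of the mean of $\lceil\gamma_u^{-\ep}\rceil$ copies is then at most $\gamma_u^{\ep-o(1)}+e^{-\lambda u^2}$, which tends to zero.
\end{proof}

\end{document}
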